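# Algebraic Universality of the Circular Cone Complementarity Problem of Coulomb Friction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the complexity of solving three-dimensional contact with Coulomb friction exactly. This circular cone complementarity problem arises at each time step of a rigid-body simulation. For every fixed positive rational friction coefficient, and for rational data with a symmetric positive definite Delassus matrix, computing a solution is FIXP-complete and deciding nonuniqueness is ∃R-complete. Every nonempty compact semialgebraic subset of a unit cube that is defined over the real algebraic numbers is a one-to-one projection of a solution set. Moreover, there are uniquely solvable problems with $O(k)$ contacts in which a loaded contact opens when the friction cone is replaced by the standard inscribed regular pyramid with any number of facets from $3$ to $2^{2^k}$. These results hold for sparse, uniformly well-conditioned matrices. With polynomially many more contacts, they also hold for systems of rigid bodies without redundant contacts, provided that shapes and mass distributions are unrestricted.

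**Key words:** *circular cone complementarity problem, Coulomb friction, rigid bodies, FIXP, existential theory of the reals, polyhedral approximation*

**Mathematics Subject Classification:** *90C33, 70F40, 74M10, 68Q17, 14P10*

## 1 Introduction

Given $F:R^{3m}\to R^{3m}$, the circular cone complementarity problem (CCCP) on $m$ three-dimensional cones asks for $r=(r_1,\dots,r_m)$ with

$$r\in C_\theta^m,\qquad F(r)\in (C_\theta^*)^m,\qquad \langle r,F(r)\rangle=0. \tag{1.1}$$

Here $\theta\in(0,\pi/2)$, $f=\tan\theta$, and

$$C_\theta=\{(x_0,\bar x)\in R\times R^2:\|\bar x\|\le fx_0\},\qquad C_\theta^*=\{(x_0,\bar x):f\|\bar x\|\le x_0\}.$$

In mechanics, $C_\theta$ is the friction cone with coefficient $f$. Contact with Coulomb friction is the case [13]

$$F_i(r)=u_i+f\|\bar u_i\|e,\qquad u=Wr+q,\qquad e=(1,0,0), \tag{1.2}$$

where $r_i$ is the force or impulse at contact $i$, $u_i$ is the relative velocity, and $W$ is the Delassus matrix. We denote this problem by $\mathrm{FC}(W,q)$. Throughout, $f$ is a fixed positive rational number, the data are rational, and $W$ is symmetric positive definite.

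When $r_i\in C_\theta$ and $F_i(r)\in C_\theta^*$, the product $\langle r_i,F_i(r)\rangle$ is the sum of the nonnegative terms $r_{i0}u_{i0}$ and $fr_{i0}\|\bar u_i\|+\langle\bar r_i,\bar u_i\rangle$. Thus (1.1)–(1.2) says that each contact obeys the law

$$0\le r_{i0}\perp u_{i0}\ge0,\qquad \bar r_i\in fr_{i0}D,\qquad \langle\bar u_i,y-\bar r_i\rangle\ge0\quad\forall y\in fr_{i0}D, \tag{1.3}$$

where $D$ is the closed unit disc. It is common to replace the disc by the polygon $D_N$ with vertices $(\cos\frac{2\pi j}N,\sin\frac{2\pi j}N)$, $N\ge3$. This gives a linear complementarity problem that can be solved by pivoting [6, 19]. We denote it by $\mathrm{FC}_N(W,q)$.

Chi, Tao, Zhu and Duan [11] treat the CCCP without faceting the cone. Their regularized smoothing Newton method is well defined under the Cartesian $P_0$-property, and its convergence theory assumes that $F$ is monotone. The map (1.2) is strongly monotone if the term $f\|\bar u_i\|e$ is dropped, but this changes the contact law. For the exact law, existence theorems are known [2], and solvers remain under active development [10, 18]. Anitescu and Hart [5] found nonconvex solution sets at arbitrarily small friction. Baraff [7] proved that consistency of the acceleration-level problem with sliding friction is NP-hard to decide. That problem can be unsolvable, whereas $\mathrm{FC}(W,q)$ always has a solution.

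These works leave open how much the circular shape of the cone adds to the problem, and whether a fine enough pyramid can stand in for it. We prove the following for every rational $f>0$, however small.

(i) Computing an exact solution of $\mathrm{FC}(W,q)$ is FIXP-complete, and hence equivalent to computing an exact Nash equilibrium of a three-player game (Theorem 5.1).

(ii) A subset of $[0,1]^k$ is a one-to-one projection of a solution set onto $k$ normal forces if and only if it is nonempty, compact and semialgebraic over the real algebraic numbers (Theorem 5.2).

(iii) Deciding nonuniqueness is ∃R-complete. Even when the solution is unique, it is PosSLP-hard to tell whether a given contact carries a unit force or opens with unit velocity (Theorem 5.3).

(iv) There are problems with $O(k)$ contacts for which $\mathrm{FC}$ gives the first of these two answers and $\mathrm{FC}_N$ gives the second, for all $3\le N\le2^{2^k}$ (Theorem 6.1).

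(v) The instances in (i)–(iv) can be taken sparse, with condition number bounded in terms of $f$. Alternatively, at the cost of polynomially many more contacts, they can be taken from rigid bodies of unrestricted shape and mass distribution, with no redundant contacts (Theorem 4.4).

The models for (i)–(iii) are theorems on Nash equilibria due to Etessami and Yannakakis [14], Datta [12], Vigeral and Viossat [20], and Schaefer and Štefankovič [17]. From [14] we take the idea of amplifying doubly exponentially small numbers by a fixed-point equation. From Robbins [16] we take the device that turns a closed set into a fixed-point set. Theorem 4.4 is a rigid-body counterpart of the synthesis theorems for spring networks in [9, 15].

The main obstacle is that $W$ is symmetric, so every coupling between contacts acts in both directions. We overcome it with sliding contacts, which receive a signal in the normal direction and pass it on in the tangential direction. The roundness of the cone then supplies multiplication.

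Section 2 collects background. Section 3 simulates arithmetic by contacts, and Section 4 realizes the resulting matrices by rigid bodies. Section 5 proves (i)–(iii), and Section 6 gives the examples in (iv).

We write $z=(z_0,z_1,z_2)=(z_0,\bar z)$ for a vector in $R^3$, $\|\cdot\|$ for the Euclidean norm, $t^+=\max\{t,0\}$, and $\operatorname{sat}(t)=\min\{1,t^+\}$. The all-ones vector is $\mathbf 1$, and $E=(e,\dots,e)$. An instance is *tame* if $W\succeq I/3$ and if the absolute values of the entries of $W$ and $q$, and the number of nonzero entries in each row of $W$, are at most $\kappa$. Here $\kappa$ is a sufficiently large constant depending only on $f$. A tame matrix has condition number at most $3\kappa^2$.

## 2 Preliminaries

### 2.1 The contact law as an equation

Let $D$ be the disc or one of the polygons $D_N$, and let $\Pi$ denote Euclidean projection. Following Alart and Curnier [3], define

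$$P(z)=\big(z_0^+,\ \Pi_{fz_0^+D}(\bar z)\big).$$

We also put $\Phi(z)=P(z)-P(z-e)$, with components $\Phi_0,\Phi_1,\Phi_2$. Both maps act blockwise on $(R^3)^k$.

**Lemma 2.1.** *Let $\lambda=2+f$.*

(a) *A pair $(r,u)\in R^3\times R^3$ satisfies (1.3) if and only if $r=P(r-u)$.*

(b) *The law (1.3) implies $\langle r,u\rangle\le0$. If in addition $\|\bar r\|<fr_0/2$, then $u=0$.*

(c) *$\|P(z)\|\le\|z\|$ and $\|P(z)-P(z')\|\le\lambda\|z-z'\|$.*

(d) *$\Phi_0(z)=\operatorname{sat}(z_0)$, and $\Phi(z)=P(z)$ if $z_0\le1$.*

*Proof.* Part (a) is the variational characterization of projections, and (d) follows from the definition. For (b), take $y=0$ in (1.3), and note that $D$ contains the disc of radius $1/2$.

For (c), the map $y\mapsto\Pi_{sD}(y)$ is nonexpansive and fixes $0$. It remains to see that $s\mapsto\Pi_{sD}(y)$ is $1$-Lipschitz. This is clear for the disc. For a polygon, the map is continuous and piecewise affine. Its derivative on each piece is zero, a vertex of $D$, or the midpoint of an edge of $D$, and so has norm at most $1$. □

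We shall often use the following fact. For $\xi\in[0,1]$,

$$\xi=\operatorname{sat}(\xi+\delta)\iff \delta=0,\ \text{ or }\ (\delta>0,\ \xi=1),\ \text{ or }\ (\delta<0,\ \xi=0). \tag{2.1}$$

### 2.2 Rigid-body systems

A *system* consists of finitely many rigid bodies in $R^3$, a fixed ground, and a list of contacts. A body with mass distribution $\varrho$ is specified by its moment matrix

$$\Sigma=\int(1,p)(1,p)^T\,d\varrho(p)\in R^{4\times4},$$

which determines its mass, center of mass and inertia tensor. A contact is specified by two bodies (one may be the ground), a point, and an orthonormal frame whose first vector is the normal.

Let $V$ collect the linear and angular velocities of the bodies. Twice the kinetic energy is $T(V)=V^TMV$, and it depends linearly on the matrices $\Sigma$. Let $HV$ be the vector of relative velocities at the contacts, expressed in their frames. One inelastic time step with free velocity $V^0$ asks for

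$$M(V-V^0)=H^Tr,\qquad u=HV,$$

with (1.3) at every contact. This is $\mathrm{FC}(HM^{-1}H^T,HV^0)$.

We call the system *regular* if every $\Sigma$ is positive definite, the contact points are distinct, and $H$ has full row rank. The last condition excludes redundant contacts and makes $HM^{-1}H^T$ positive definite.

**Remark.** The time step depends only on these data, but regular data also come from actual solids. A positive definite $\Sigma$ lies in the interior of the cone generated by finitely many matrices $(1,p)(1,p)^T$. Place small balls near these points and two small tangent balls at each contact. Join the balls of each body by thin disjoint tubes. Give the tubes and the contact balls a small density, and adjust the remaining masses to obtain $\Sigma$.

### 2.3 Complexity classes

A search problem is in FIXP if one can construct in polynomial time a circuit over $\{+,-,\times,\div,\max,\min\}$, with rational constants, that maps a rational polytope continuously into itself and whose fixed points yield solutions. Here, and in reductions, each coordinate of the solution must be a rational affine function of one coordinate of the given point. Computing an exact Nash equilibrium of a three-player game is FIXP-complete [14].

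The class ∃R consists of the problems reducible in polynomial time to the existential theory of the reals [17]. It is ∃R-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$ [1].

PosSLP asks whether the integer computed from the constant $1$ by a given straight-line program over $\{+,-,\times\}$ is positive. Every problem decidable in polynomial time with unit-cost exact rational arithmetic is Turing reducible to it [4].

## 3 Simulation of Arithmetic by Frictional Contacts

We first show that a symmetric contact problem can reproduce an arbitrary, nonsymmetric network of the maps $\Phi$ exactly, with no additional solutions.

**Theorem 3.1.** *Given $A\in Q^{3k\times3k}$ and $c\in Q^{3k}$, one can compute in polynomial time an instance $(W,q)$ with $5k$ contacts and the following property. For the disc and for every $D_N$, its solutions are in bijection with the solutions $z=(z_1,\dots,z_k)\in(R^3)^k$ of*

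$$z=A\Phi(z)+c. \tag{3.1}$$

*Under this bijection, contact $i\le k$ has force $P(z_i)$ and velocity $P(z_i)-z_i$. The instance is tame if the entries of $A$ and $c$, and the number of nonzero entries in each row and column of $A$, are bounded in terms of $f$.*

*Proof.* Set

$$\tau=\frac1{4\lambda},\qquad B=\frac{A}{f\tau},\qquad \beta=1+4\|B\|_1\|B\|_\infty,$$

$$Z=\|c\|_\infty+3f\|B\|_\infty,\qquad \gamma=2f(\beta+1)+\|B\|_1(4Z+1).$$

We use two groups of $k$ contacts, with forces $a,b\in R^{3k}$, and $3k$ further contacts, called *sliders*. Slider $j$ has force $(x_j,y_j,y'_j)$. Put $g=a-b$, and define $u=Wr+q$ by

$$\begin{aligned}
u^a&=a+\tau(x+\tau g)+By-\tau\mathbf 1-c-fB\mathbf 1,\\
u^b&=b-\tau(x+\tau g)+By+\tau\mathbf 1+E-c-fB\mathbf 1,\\
u^x&=x+\tau g-\mathbf 1,\\
u^y&=B^T(a+b)+\beta y-\gamma\mathbf 1,\\
u^{y'}&=y'.
\end{aligned}$$

The matrix $W$ is symmetric, and

$$r^TWr=\|a\|^2+\|b\|^2+\|x+\tau g\|^2+2\langle a+b,By\rangle+\beta\|y\|^2+\|y'\|^2.$$

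Since $2\langle a+b,By\rangle\ge-\frac12(\|a\|^2+\|b\|^2)-(\beta-1)\|y\|^2$, we get

$$r^TWr\ge\tfrac12(\|a\|^2+\|b\|^2)+\|x+\tau g\|^2+\|y\|^2+\|y'\|^2.$$

Together with $\|x\|^2\le2\|x+\tau g\|^2+4\tau^2(\|a\|^2+\|b\|^2)$, this gives $W\succeq I/3$. The claim about tameness now follows from the formulas.

Let $r$ be a solution, and put $s=u^x$ and $z=c+B(f\mathbf 1-y)$. Then $a-u^a=z-\tau s$ and $b-u^b=z-E+\tau s$. By Lemma 2.1(a),

$$a=P(z-\tau s),\qquad b=P(z-E+\tau s). \tag{3.2}$$

*The sliders are closed.* Their normal conditions give $s=(\tau g-\mathbf 1)^+$ and $x=(\mathbf 1-\tau g)^+$. Split $s$ and $g$ into blocks $s_i,g_i\in R^3$. Then $\|s_i\|\le\tau\|g_i\|$, and (3.2) yields

$$\|g_i\|\le\lambda(1+2\tau\|s_i\|)\le\lambda+2\lambda\tau^2\|g_i\|.$$

Hence $\|g_i\|\le2\lambda$, that is, $\tau\|g_i\|\le1/2$. Therefore

$$s=0,\qquad x=\mathbf 1-\tau g\in[\tfrac12,\tfrac32]^{3k},\qquad g=\Phi(z). \tag{3.3}$$

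*The sliders slip in a fixed direction.* By (3.3), $|y_j|\le fx_j\le2f$, so $\|z\|_\infty\le Z$. By Lemma 2.1(c), $\|a+b\|_\infty\le4Z+1$. Consequently,

$$y_j-u^y_j\ge\gamma-2f\beta-\|B\|_1(4Z+1)=2f\ge fx_j,\qquad y'_j-u^{y'}_j=0. \tag{3.4}$$

The set $D$ lies in the unit disc and contains $(1,0)$. Thus $\Pi_{fx_jD}(t,0)=(fx_j,0)$ for $t\ge fx_j$, and Lemma 2.1(a) gives $y=fx$ and $y'=0$. It follows that $z=c+f\tau Bg=c+A\Phi(z)$, and

$$a=P(z),\quad b=P(z-E),\quad x=\mathbf 1-\tau\Phi(z),\quad y=fx,\quad y'=0. \tag{3.5}$$

Conversely, let $z$ solve (3.1) and define $r$ by (3.5). Each block of $\Phi(z)$ has norm at most $\lambda$, so (3.3) holds. Also $c+B(f\mathbf 1-y)=z$, so (3.2) and (3.4) hold. Hence every contact satisfies (1.3). The two correspondences are inverse to each other. □

In the rest of this section $D$ is the disc.

**Definition 3.2.** A *program* is a finite list of variables with values in $[0,1]$, each defined by one equation of the form

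$$\xi_i=\xi_j\xi_k\qquad\text{or}\qquad \xi_i=\operatorname{sat}(\alpha_0+\alpha_1\xi_j+\alpha_2\xi_k+\alpha_3\xi_l),$$

with $\alpha_0,\dots,\alpha_3\in\{0,\pm\frac12,\pm1\}$. Indices may repeat, and the dependence may be cyclic.

**Lemma 3.3.** *From a program one can compute in polynomial time a tame instance whose solutions are in bijection with those of the program. For each chosen variable $\xi$, the instance can be given either of the following:*

(a) *a contact whose normal force is $\xi$;*

(b) *a contact with $(r,u)=(e,0)$ if $\xi=1$, and $(r,u)=(0,e)$ if $\xi=0$.*

*Proof.* By inserting chains of copies $\xi'=\operatorname{sat}(\xi)$, we may assume that each variable is used a bounded number of times. We write the program in the form (3.1), representing each variable as $\Phi_0$ of a block. An equation $\xi_i=\operatorname{sat}(\ell)$ becomes the block $(\ell,0,0)$.

For a product $\xi\eta$ we use three blocks:

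$$z'=(t,\ f,\ f\xi),\qquad z''=\Big(t+\frac\eta2-\frac{\Phi_1(z')}f,\ 0,\ 0\Big),\qquad z'''=\Big(\frac{2\Phi_2(z')}f,\ 0,\ 0\Big),$$

where $t$ stands for $\Phi_0(z'')\in[0,1]$. Since $\|\bar z'\|\ge ft$, Lemma 2.1(d) gives

$$(\Phi_1(z'),\Phi_2(z'))=\frac{ft}{\sqrt{1+\xi^2}}\,(1,\xi).$$

Thus $t=\operatorname{sat}\big(t+\eta/2-t/\sqrt{1+\xi^2}\big)$. By (2.1), the only solution is $t=\frac\eta2\sqrt{1+\xi^2}$. Hence $\Phi_0(z''')=\xi\eta$, and the three blocks are uniquely determined by $\xi$ and $\eta$.

For (a), add the block $(\xi,0,0)$. For (b), add the block $(2\xi-1,0,0)$. Now apply Theorem 3.1. □

We say that a program *computes* a function of some of its variables if further equations determine all newly added variables uniquely, and one of these equals the function.

**Lemma 3.4.** (a) *Programs compute averages, minima and maxima of two variables.*

(b) *Let $p$ be a polynomial with integer coefficients. For all sufficiently large $h$, a program computes $p_+,p_-\in[0,1]$ with $p_+-p_-=2^{-h}p$, where $p_-=0$ if the coefficients are nonnegative. For bounded degree, $h$ and the construction time can be taken polynomial in the size of $p$.*

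(c) *Programs compute every real algebraic constant in $[0,1]$. Hence (b), without the size bound, also holds for real algebraic coefficients.*

*Proof.* (a) Averages are allowed directly. With $\delta=\operatorname{sat}(\xi-\eta)$, we have $\max\{\xi,\eta\}=\operatorname{sat}(\eta+\delta)$ and $\min\{\xi,\eta\}=\operatorname{sat}(\xi-\delta)$.

(b) A dyadic constant in $[0,1]$ is obtained by repeated averaging with $0$ and $1$. Divide the coefficients by a power of $2$ so that they lie in $[-1,1]$, and compute the absolute value of each term by products. Add the positive and the negative terms separately, using two averaging trees of equal depth padded with zeros. Further halving increases $h$.

(c) Let $\alpha\in(0,1)$ be algebraic and not dyadic, with minimal polynomial $p\in Z[x]$. Choose a dyadic interval $[l,l+2^{-j}]\subset[0,1]$ that contains $\alpha$ and no other root of $p$. Choose the sign of $p$ so that, on this interval, it is positive to the left of $\alpha$ and negative to the right. Impose

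$$\xi=l+2^{-j}t,\qquad t=\operatorname{sat}\big(t+p_+(\xi)-p_-(\xi)\big).$$

By (2.1), the unique solution has $\xi=\alpha$. □

## 4 Realization by Rigid Bodies

In this section we show that every instance $(W,q)$ is reproduced exactly by a regular system. We first turn contacts into ball joints, then build rods from ball joints, and finally build an arbitrary mass matrix from rods.

Split the contacts of a regular system into $m$ *terminals* and the remaining *joints*, and split $H$ into $H_1$ and $H_2$ accordingly. The *reduced energy* is

$$K(u)=\min\{T(V):H_1V=u,\ H_2V=0\},\qquad u\in R^{3m}.$$

**Lemma 4.1.** *Suppose that a regular system has reduced energy $u^TW^{-1}u$. For every $q$, one can compute in polynomial time a free velocity $V^0$ with the following property. For the disc and for every $D_N$, restriction to the terminals is a bijection from the solutions of the time step onto the solutions of the instance $(W,q)$. It preserves the terminal velocities.*

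*Proof.* Let $\hat W=HM^{-1}H^T$. Then $K(u)=(u,0)^T\hat W^{-1}(u,0)$, so

$$W=\hat W_{11}-\hat W_{12}\hat W_{22}^{-1}\hat W_{21}.$$

Put $R=\|q\|_1\operatorname{tr}\hat W^{-1}$ and $\rho=1+(1+2/f)R$. Since $H$ has full row rank, we can choose $V^0$ with

$$HV^0=(q,0)-\hat W(0,\rho E).$$

Let $(\hat r,\hat u)$ be a solution, and let $\delta=\hat r-(0,\rho E)$. Then $\hat u=\hat W\delta+(q,0)$. Normal velocities are nonnegative, so Lemma 2.1(b) gives $\langle\delta,\hat u\rangle\le0$. Hence

$$\delta^T\hat W\delta\le\|q\|\,\|\delta\|,\qquad\text{and so}\qquad\|\delta\|\le R. \tag{4.1}$$

By the choice of $\rho$, every joint force satisfies $\|\bar r\|<fr_0/2$. Thus all joint velocities vanish. Writing $\delta=(r,\delta_2)$, we obtain $\delta_2=-\hat W_{22}^{-1}\hat W_{21}r$, and the terminal velocities are $Wr+q$.

Conversely, let $r$ solve the instance $(W,q)$, and define $\delta_2$ by this formula. Then $\delta^T\hat W\delta=r^TWr\le-\langle q,r\rangle$, so (4.1) holds again. The joint forces lie in their cones and the joint velocities are zero. Hence (1.3) holds at all contacts. □

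A *link* between two bodies $j,j'$, with distinct ends $p,p'$, is the ideal constraint

$$\langle p-p',\,v_j(p)-v_{j'}(p')\rangle=0,$$

where $v_j$ is the velocity field of body $j$. A *linkage* consists of bodies with positive definite moment matrices, terminals, and links. We require that the terminal points and link ends be distinct, and that the rows of $H_1$ together with the link constraints be linearly independent. Its reduced energy is defined with the link constraints in place of $H_2V=0$.

**Lemma 4.2.** *From a linkage one can compute in polynomial time a regular system with the same terminals and the same reduced energy.*

*Proof.* We use the classical replacement of a rod by two point masses. Replace each link by a new body, attached by joints at $p$ and $p'$. Give it mass $2\mu$, center $(p+p')/2$, and central inertia tensor $\frac12\mu\|p-p'\|^2I$. Its moment matrix is positive definite.

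The new body can have velocities $v,v'$ at $p,p'$ exactly when $\langle p-p',v-v'\rangle=0$. These velocities determine its motion up to a spin about the line $pp'$. Minimizing over the spin, its contribution to $T$ is

$$2\mu\Big\|\frac{v+v'}2\Big\|^2+\frac\mu2\|v-v'\|^2=\mu\|v\|^2+\mu\|v'\|^2.$$

So the new body acts as the link together with a point mass $\mu$ on each of the two bodies that it joins. Cancel these masses by subtracting $\mu(1,p)(1,p)^T$ and $\mu(1,p')(1,p')^T$ from the corresponding moment matrices. Nothing needs to be subtracted from the ground. For a small rational $\mu>0$ of polynomial size, all moment matrices remain positive definite.

Finally, prescribed relative velocities at the two joints can be attained exactly when the left side of the link constraint takes one corresponding value. The independence assumption therefore implies that $H$ is surjective. □

**Lemma 4.3.** *Given $W$, one can compute in polynomial time a linkage with $O(m^3)$ bodies and links whose reduced energy is $u^TW^{-1}u$.*

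*Proof.* Write a point as $(\zeta,h)$, with horizontal position $\zeta\in R^2$ and height $h$. Every rigid velocity field has vertical component $\varphi(\zeta)$ and horizontal component $\psi(\zeta)-h\nabla\varphi$. Here $\varphi$ is an arbitrary affine function and $\psi$ is an arbitrary planar rigid velocity field.

*Masses.* Identify $\varphi$ with $(\varphi(0),\nabla\varphi)\in R^3$, and let $Q$ be a positive definite form on $R^3$. For small $\epsilon>0$, the moment matrix

$$\Sigma=\big(Q-\epsilon\operatorname{diag}(0,1,1)\big)\oplus(\epsilon)$$

is positive definite. Since $\int h\,d\varrho=0$ and $\int h\zeta\,d\varrho=0$, such a body contributes

$$Q(\varphi)+\int\|\psi\|^2d\varrho \tag{4.2}$$

to $T$. All bodies will be of this kind, with forms $Q$ chosen at the end.

*Terminals.* Let body $i\le m$ touch the ground at $(\zeta_i,-1)$, where $\zeta_i=(3i,0)$. The normal is vertical and the tangents are the horizontal coordinate axes. For $d=(1,0)$ and $d=(0,1)$, add a link to the ground with ends $(\zeta_i+d,0)$ and $(\zeta_i+2d,0)$. These two links impose $\psi_i(\zeta_i)=0$, so

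$$u_i=(\varphi_i(\zeta_i),\nabla\varphi_i).$$

Thus $u$ corresponds linearly and bijectively to $(\varphi_1,\dots,\varphi_m)$.

All other links will be vertical. A vertical link at position $\zeta$ imposes $\varphi_j(\zeta)=\varphi_{j'}(\zeta)$, whatever the heights of its ends. We give all these ends distinct positive heights.

*Linear functionals.* Any linear functional of $u$ can be written as

$$g(u)=\sum_{\nu=1}^{3m}c_\nu\,\varphi_{i_\nu}(\chi_\nu),\qquad \chi_\nu\in\{(0,0),(1,0),(0,1)\}.$$

Put $\eta_0=(0,2)$ and $\eta_\nu=\eta_{\nu-1}+(c_\nu,0)$. Build a chain of $3m$ new bodies, with the ground as its body $0$. Attach body $\nu$ of the chain by three vertical links:

- to body $\nu-1$ of the chain at $\eta_{\nu-1}$;
- to the terminal body $i_\nu$ at $\chi_\nu$;
- to the ground at $\chi_\nu-(1,0)$.

These three positions are not collinear. They therefore determine the affine function $\varphi^{(\nu)}$ of the new body, and

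$$\varphi^{(\nu)}(\eta_\nu)=\varphi^{(\nu-1)}(\eta_{\nu-1})+c_\nu\varphi_{i_\nu}(\chi_\nu).$$

Hence the last body of the chain satisfies $\varphi^{(3m)}(\eta_{3m})=g(u)$.

*Choice of the forms.* By symmetric Gaussian elimination, write

$$u^TW^{-1}u=\sum_{a=1}^{3m}d_a\,g_a(u)^2,$$

with $d_a>0$ and linearly independent rational functionals $g_a$. Build one chain for each functional in

$$\mathcal G=\{g_a\}\cup\{g_a\pm g_b:a<b\}.$$

Every $\varphi_j$ is now a linear function of $u$. Let $S(u)=\sum_j\|\varphi_j\|^2$, summed over all bodies. For a small rational $\epsilon'>0$, the matrix of $u^TW^{-1}u-\epsilon'S(u)$ in the coordinates $g_a$ is diagonally dominant with positive diagonal. Therefore

$$u^TW^{-1}u=\epsilon'S(u)+\sum_{g\in\mathcal G}w_g\,g(u)^2,\qquad w_g\ge0.$$

Give every body the form $Q(\varphi)=\epsilon'\|\varphi\|^2$. For the last body of the chain for $g$, add $w_g\varphi(\eta_{3m})^2$ to this form.

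The choice $\psi=0$ for all bodies is compatible with all constraints. By (4.2), the reduced energy is thus $u^TW^{-1}u$.

The five rows belonging to a terminal body are independent on the velocity of that body. The same holds for the three links that attach a chain body. So the constraint matrix is block triangular and has full row rank. All numbers come from a bounded number of rational matrix computations and have polynomial size. □

Combining the three lemmas gives the following result.

**Theorem 4.4.** *For every instance $(W,q)$ with $m$ contacts, one can compute in polynomial time a regular rigid-body system with $O(m^3)$ contacts, and a free velocity, with the following property. For the disc and for every $D_N$, restriction to the first $m$ contacts is a bijection from the solutions of the time step onto those of $(W,q)$. It preserves the forces and velocities at these contacts.*

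## 5 Complexity and Solution Sets

In this section $D$ is the disc. By Theorem 4.4, it suffices to construct tame instances in each of the proofs below.

**Theorem 5.1.** *The problem $\mathrm{FC}(W,q)$ always has a solution, and computing one is FIXP-complete. It remains FIXP-complete for tame instances, and for time steps of regular rigid-body systems.*

*Proof.* *Membership and existence.* Let $R=1+\|q\|_1\operatorname{tr}W^{-1}$. Use the variables

$$r_{i0}\in[0,R],\qquad \bar r_i\in[-fR,fR]^2,\qquad t_i\in[-1,1]^2,\qquad \sigma_i\in[1,R'],$$

and put $u=Wr+q$. Here $R'>1$ is a rational number of polynomial size that exceeds every value of $\|t_i-\bar u_i\|$ on this box. Consider the map

$$r_{i0}\leftarrow r_{i0}-u_{i0},\qquad \bar r_i\leftarrow fr_{i0}t_i,\qquad t_i\leftarrow\frac{t_i-\bar u_i}{\sigma_i},\qquad \sigma_i\leftarrow\sigma_i+\|t_i-\bar u_i\|^2-\sigma_i^2,$$

followed by projection onto the box. It is given by a circuit of the required kind, and it has a fixed point by Brouwer's theorem.

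At a fixed point, $\sigma_i=\max\{1,\|t_i-\bar u_i\|\}$, so $t_i=\Pi_D(t_i-\bar u_i)$. This gives the tangential conditions in (1.3), and hence $\langle\bar r_i,\bar u_i\rangle\le0$. We also have $r_{i0}u_{i0}\le0$. Thus $\langle r,Wr+q\rangle\le0$, which implies $\|r\|<R$. The upper bound on $r_{i0}$ is therefore inactive, and the normal conditions hold as well.

*Hardness.* Take a three-player game, without loss of generality with nonnegative integer payoffs. Let $\xi_{ji}$ be the probability of strategy $i$ of player $j$. Let $U_{ji}(\xi)$ be the payoff of that strategy, a bilinear form in the other players' variables. Choose $h$ so that $v_{ji}=2^{-h}(1+U_{ji})$ lies in $(0,1)$ on the whole unit cube. By Lemma 3.4, for a suitable $h$ the equations

$$\xi_{ji}=\operatorname{sat}(\xi_{ji}+v_{ji}-\pi_j),\qquad \pi_j=\operatorname{sat}\Big(\pi_j+2^{-h}\Big(\sum_i\xi_{ji}-1\Big)\Big)$$

can be written as a program of polynomial size.

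Consider a solution, and apply (2.1). If $\sum_i\xi_{ji}>1$, then $\pi_j=1$ and all $\xi_{ji}$ vanish, which is impossible. If $\sum_i\xi_{ji}<1$, then $\pi_j=0$ and all $\xi_{ji}$ equal $1$, which is also impossible. So each player has a probability vector.

If $\xi_{ji}>0$ and $l\ne i$, then $\xi_{jl}<1$, and hence $v_{jl}\le\pi_j\le v_{ji}$. Thus $\xi$ is a Nash equilibrium. Lemma 3.3(a) makes each $\xi_{ji}$ a normal force in a tame instance. □

**Theorem 5.2.** *For $S\subset[0,1]^k$, the following are equivalent.*

(a) *$S$ is nonempty, compact, and semialgebraic with real algebraic coefficients.*

(b) *For some instance, the map $r\mapsto(r_{10},\dots,r_{k0})$ is a bijection from the solution set onto $S$.*

*The instance in (b) can be taken tame, or to be a time step of a regular rigid-body system.*

*Proof.* A solution set is nonempty by Theorem 5.1. It is closed and semialgebraic over $Q$, and it is bounded because $\langle r,Wr+q\rangle\le0$. So (b) implies (a) by the Tarski–Seidenberg theorem.

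Assume (a). The finiteness theorem [8, Theorem 2.7.2] states that a closed semialgebraic set over a real closed field is a finite union of sets defined by finitely many non-strict polynomial inequalities. Apply it over the real algebraic numbers and transfer to $R$. This gives

$$S=\bigcup_i\bigcap_j\{\xi:p_{ij}(\xi)\ge0\},$$

with real algebraic coefficients. The transfer principle also gives a point $a\in S$ with algebraic coordinates. By Lemma 3.4, a program computes $a$ and the function

$$G(\xi)=\min_i\max_j\operatorname{sat}\big((p_{ij})_-(\xi)-(p_{ij})_+(\xi)\big).$$

The zero set of $G$ in the unit cube is $S$. Close the program with the equations

$$\xi_l=\operatorname{sat}\big(\xi_l+G(\xi)a_l-G(\xi)\xi_l\big),\qquad l=1,\dots,k. \tag{5.1}$$

The argument of $\operatorname{sat}$ is a convex combination of $\xi_l$ and $a_l$. So (5.1) says that $G(\xi)(a-\xi)=0$, and its solution set is $S\cup\{a\}=S$. All other variables are determined by $\xi$. Lemma 3.3(a) completes the proof. □

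In particular, every real algebraic number in $[0,1]$ is a contact force in some uniquely solvable instance with rational data.

**Theorem 5.3.** *The following statements hold for tame instances, and also for time steps of regular rigid-body systems.*

(a) *Deciding whether there is more than one solution is ∃R-complete.*

(b) *Suppose it is promised that the solution is unique and that $(r_1,u_1)$ equals $(e,0)$ or $(0,e)$. Deciding which case occurs is PosSLP-hard.*

*Proof.* (a) The existence of two distinct solutions is an existential sentence of polynomial size. For hardness, take a system of the form recalled in Section 2.3 and divide its variables by $2$. Its solution set becomes a set $S\subset[1/4,1]^k$, defined by a conjunction of integer polynomial inequalities of degree at most two. Use (5.1) with $a=0$. The program has polynomial size and solution set $S\cup\{0\}$. It has more than one solution exactly when $S\ne\emptyset$.

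(b) Represent each integer in a straight-line program as $(p-n)/d$, with $p,n\in[0,1]$ and $d\in(0,1]$. The constant $1$ is represented by $(1,0,1)$, and negation exchanges $p$ and $n$. The sum and the product are represented, respectively, by

$$\tfrac12\big(pd'+p'd,\ nd'+n'd,\ dd'\big)\qquad\text{and}\qquad\tfrac12\big(pp'+nn',\ pn'+np',\ dd'\big).$$

Each step needs a bounded number of program equations.

If the given straight-line program computes $L$, compute $(p,n,d)$ for the nonzero integer $2L-1$. Add the equation $\xi=\operatorname{sat}(\xi+p-n)$. By (2.1), the solution is unique, with $\xi=1$ if $L>0$ and $\xi=0$ otherwise. Now apply Lemma 3.3(b). □

Thus even locating a unique solution to within $1/3$ in each coordinate is PosSLP-hard.

## 6 Examples on Polyhedral Approximation

The next examples show, without any complexity assumption, how badly faceting can fail.

**Theorem 6.1.** *For every $k\ge1$ there is a tame instance with $10k+35$ contacts such that:*

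(a) *$\mathrm{FC}(W,q)$ has a unique solution, and in it $(r_1,u_1)=(e,0)$;*

(b) *for every $N$ with $3\le N\le2^{2^k}$, $\mathrm{FC}_N(W,q)$ has a unique solution, and in it $(r_1,u_1)=(0,e)$.*

*The same conclusions hold for a time step of a regular rigid-body system with $O(k^3)$ contacts.*

*Proof.* Let $d=(3/5,4/5)$. Consider the equations

$$\delta_0=\frac12,\qquad \delta_{j+1}=\operatorname{sat}\Big(\frac{\Phi_2(\delta_j,\,2f,\,2f\delta_j)}{5f}\Big),\quad j=0,\dots,k,$$

$$\omega=\operatorname{sat}\Big(1-\frac1f\big\langle d,(\Phi_1,\Phi_2)(1,2fd)\big\rangle\Big),\qquad \xi=\operatorname{sat}(\xi+\delta_{k+1}-\omega).$$

Use one block for each of the $k+4$ variables and one for each of the $k+2$ arguments of $\Phi$. Add the output block $(2\xi-1,0,0)$ and list it first. This is a system (3.1) with $2k+7$ blocks, and Theorem 3.1 turns it into a tame instance. For every $D$, the numbers $\delta_j$ and $\omega$ are determined recursively. By (2.1), it suffices to show that $\delta_{k+1}>\omega$ for the disc and $\delta_{k+1}<\omega$ for the polygons in (b).

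*The disc.* Here $\delta_{j+1}=\delta_j^2/(5\sqrt{1+\delta_j^2})>0$ for all $j$, and $\omega=0$.

*The polygons.* The number $(3+4i)/5$ is not an algebraic integer, so it is not a root of unity. Hence $d\notin D_N$, and every point of $D_N$ has inner product less than $1$ with $d$. It follows that $\omega>0$.

Next let $\delta=\delta_j$ and $y=2f(1,\delta)$, and let $w=\Pi_{f\delta D_N}(y)$. Then $\delta_{j+1}=\operatorname{sat}(w_2/(5f))$.

Suppose that $\delta\le1/N$. The vector $y-(f\delta,0)$ has positive first coordinate and slope

$$\frac{2\delta}{2-\delta}\le\frac2N\le\tan\frac\pi N.$$

It therefore lies in the normal cone at the vertex $(f\delta,0)$. Thus $w=(f\delta,0)$ and $\delta_{j+1}=0$.

Suppose that $\delta>1/N$. The point $y$ lies outside $f\delta D_N$, so $w$ is a boundary point and $y-w$ is an outer normal there. Any such normal makes an angle of at most $\pi/N$ with $w$. Hence so does $y=w+(y-w)$. The polar angle of $y$ lies in $[0,\delta]$, and we obtain

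$$|w_2|\le f\delta\Big(\delta+\frac\pi N\Big)\le5f\delta^2.$$

In both cases $\delta_{j+1}\le\delta_j^2$. Therefore $\delta_k\le2^{-2^k}\le1/N$, and the first case gives $\delta_{k+1}=0<\omega$. The statement for rigid bodies follows from Theorem 4.4. □

## 7 Conclusions

For every positive rational friction coefficient, the CCCP of Coulomb friction simulates arbitrary algebraic fixed-point problems exactly. This determines the complexity of computing a solution and of deciding uniqueness, and it characterizes the one-to-one projections of solution sets. It also shows that the standard regular pyramids can need doubly exponentially many facets to predict whether a contact opens, even when the solution is unique and the matrix is well conditioned.

These are worst-case results about exact solutions and points close to them. The task of finding a point with a small residual is a different one. The rigid bodies of Section 4 are in general neither convex nor homogeneous, and their Delassus matrices need not be well conditioned. It remains open whether the same universality holds for homogeneous convex bodies, such as the balls used in granular models.
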